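# Optimal acceleration of inexact proximal methods under the enlargement criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative error test of the hybrid proximal extragradient method exists in two versions. The original one asks the dual vector to lie in an $\varepsilon$-enlargement of the subdifferential. Accelerated methods, including the optimized method ORI-PPA of Barré, Taylor and Bach, rely on the stricter version in which it is an $\varepsilon$-subgradient. We determine what this difference costs.

Under the original test, ORI-PPA can fail to converge for every tolerance $\sigma>0$. Acceleration nevertheless survives for all $\sigma<1$. We give a method with rate $R^2/(\lambda\delta(\sigma)N^2)$, and prove that no deterministic method has a better leading constant. This constant is explicit. It exceeds the constant $1+\sigma$ of ORI-PPA by about $e^{-1/\sigma}$ for small $\sigma$, and blows up as $\sigma\to1$. At $\sigma=1$, where the stricter test still permits acceleration, no method improves on its starting point in the worst case.

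## 1 Introduction

Let $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. An inexact proximal step from $y$, with step size $\lambda$, produces a point $x$ and an approximate subgradient $g$. A standard rule accepts them when
$$\tfrac12\|x-y+\lambda g\|^2+\lambda\varepsilon\le\tfrac{\sigma^2}{2}\|x-y\|^2, \tag{1}$$
where $\sigma\in[0,1]$ is a tolerance and $\varepsilon$ measures how far $g$ is from $\partial h(x)$.

There are two classical choices for $\varepsilon$. With the Fenchel gap $h(x)+h^*(g)-\langle g,x\rangle$, rule (1) is the primal-dual criterion of Barré, Taylor and Bach [2]. With the *Fitzpatrick gap*
$$\mathrm{Fz}_h(x,g)=\sup\{\langle v-g,\,x-w\rangle:\ w\in\mathbb R^d,\ v\in\partial h(w)\},$$
it is the original criterion of Solodov and Svaiter [17] for the operator $\partial h$. The Fitzpatrick gap never exceeds the Fenchel gap, so the original criterion accepts more pairs.

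### 1.1 Motivations, contributions and organization

The survey in [2] presents the second choice as the operator counterpart of the first. For the first, it derives the method ORI-PPA, whose error after $N$ steps is at most $(1+\sigma)R^2/(\lambda N^2)$ when $\|x_0-x_\star\|\le R$. Both choices make sense for convex minimization, so we ask: *how fast can one minimize when the steps only pass the original test?* The answer is governed by
$$\delta(\sigma)=\max_{t>0}\left\{\frac t2-\frac{(t-1+e^{-t})^2}{2t(1-\sigma^2)}\right\},\qquad 0<\sigma<1. \tag{2}$$
Errors are measured on the Moreau envelope, for a reason explained in Section 2.1. We prove the following.

1. For every $\sigma\in(0,1]$, ORI-PPA can fail to converge on a Lipschitz convex function of three variables (Section 3).
2. For $\sigma\in(0,1)$, the best worst-case error is asymptotic to $R^2/(\lambda\delta(\sigma)N^2)$. Section 4 gives the method, and Section 5 the matching lower bound.
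3. For $\sigma=1$, the best worst-case error is $R^2/(2\lambda)$ for every $N$, as it is without any oracle call (Section 5.3).

The common source of these results is a logarithmic descent inequality, proved in Section 2. It also shows that the original criterion lies outside the exact semidefinite framework of [2].

### 1.2 Relationships with previous works

**Enlargements.** The sets $\{g:\mathrm{Fz}_h(x,g)\le\varepsilon\}$ are the enlargements of Burachik, Iusem and Svaiter [5], and $\mathrm{Fz}_h(x,g)+\langle g,x\rangle$ is Fitzpatrick's function [8]. It is classical that they can be strictly larger than $\varepsilon$-subdifferentials; quadratic and logarithmic examples are computed in [4]. The complexity bounds we know under the original test concern general monotone inclusions. They give residuals of order $1/N$, in the ergodic sense [14], or pointwise up to a logarithm [1].

**Acceleration and inexactness.** Accelerated proximal methods go back to Güler [10]. Their relatively inexact versions [15, 2, 3] use $\varepsilon$-subgradients, and we know of no accelerated rate under the original test. Such a rate is not automatic: a fixed relative error on the gradient already excludes $O(1/N^2)$ [19]. Our method resembles the intermediate gradient methods of Devolder, Glineur and Nesterov [6], in that it has two weight sequences and an averaging step.

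**Lower bounds and cycles.** For exact proximal steps, Jang, Das Gupta and Ryu [12] obtained the exact minimax rate. Our hard function modifies the maximum of affine functions used by Nemirovski and Yudin [16], and we use their resisting oracle. Disproving convergence through a cycle follows [13], and the use of roots of unity follows [9].

### 1.3 Preliminary material

We assume that $h$ has a minimizer $x_\star$, and write $h_\star=h(x_\star)$. The Moreau envelope
$$h_\lambda(y)=\min_w\{h(w)+\tfrac1{2\lambda}\|w-y\|^2\}$$
has the same minimizers and minimum as $h$. It is continuously differentiable, with $\nabla h_\lambda(y)\in\partial h(y-\lambda\nabla h_\lambda(y))$, and it increases pointwise to $h$ as $\lambda\downarrow0$.

The gap $\mathrm{Fz}_h(x,g)$ is nonnegative, vanishes when $g\in\partial h(x)$, and is additive over separable sums.

We also use a chain rule [11, Theorem VI.4.3.1]. Let $f_1,\dots,f_n$ and $K$ be finite convex functions, with $K$ nondecreasing in each argument. Then every subgradient of $K(f_1,\dots,f_n)$ at $w$ has the form $\sum_j\omega_jv_j$, with $\omega\in\partial K(f_1(w),\dots,f_n(w))$ and $v_j\in\partial f_j(w)$.

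## 2 Inexactness measured by enlargements

### 2.1 The criterion and the minimax risk

We call $(x,g)$ *admissible* at $y$, with step size $\lambda$, when (1) holds with $\varepsilon=\mathrm{Fz}_h(x,g)$. Expanding the square gives the equivalent form
$$\mathrm{Fz}_h(x,g)\le\langle g,y-x\rangle-\tfrac\lambda2\|g\|^2-\tfrac{1-\sigma^2}{2\lambda}\|y-x\|^2. \tag{3}$$
In the particular case $y-x=s\lambda g$, this reads
$$\mathrm{Fz}_h(x,g)\le\lambda\,q(s)\|g\|^2,\qquad q(s):=s-\tfrac12-\tfrac{1-\sigma^2}{2}s^2. \tag{4}$$

For example, a gradient step on an $L$-smooth function is admissible when $\lambda\le2\sigma^2/L$ (see [18]). The usual bound on its Fenchel gap covers only $\lambda\le\sigma^2/L$.

Admissibility does not control $h(x)$. Indeed, $\xi\mapsto\kappa(\xi-\log\xi)$ has Fitzpatrick gap $\kappa$ at $(0,0)$. Take any finite run that satisfies (3) strictly, and add this function in an extra variable. For small $\kappa>0$ the run remains admissible with $\xi=0$ throughout, although the objective is $+\infty$ there. We therefore measure errors with $h_\lambda$. Remark 4.2 returns to $h$ itself.

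A *deterministic method* starts from $x_0$ and performs $N$ rounds. In each round it chooses, as any function of the past, a point and a step size in $(0,\lambda]$, and receives an arbitrary admissible pair. It then outputs any point $\hat x$. For a fixed $d\ge2N+2$, let
$$\mathcal R_N(\sigma)=\inf_{\text{methods}}\ \sup\ \{h_\lambda(\hat x)-h_\star\}.$$
The supremum runs over admissible answers and over all $h$ having a minimizer within distance $R$ of $x_0$. Letting the oracle report a valid $\varepsilon$ would change nothing, since it could always report the right-hand side of (3).

### 2.2 A logarithmic descent inequality

The next lemma is a quantitative form of Minty's argument of testing monotonicity along a segment.

**Lemma 2.1.** *Let $\mathrm{Fz}_h(x,g)\le\varepsilon$, $w\in\operatorname{dom}h$, $t>0$ and $\theta=1-e^{-t}$. Then*
$$h((1-\theta)w+\theta x)\le h(w)+\theta\langle g,x-w\rangle+t\varepsilon .$$

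*Proof.* Fix $\nu>0$ and $u\in\mathbb R^d$, and let $v=\nabla h_\nu(u)$. Since $v\in\partial h(u-\nu v)$,
$$\langle v-g,x-u\rangle\le\varepsilon-\nu\langle v-g,v\rangle\le\varepsilon+\tfrac\nu4\|g\|^2 .$$
The curve $u(r)=x+e^{-r}(w-x)$ satisfies $u'=x-u$. Hence
$$\tfrac{d}{dr}h_\nu(u(r))\le e^{-r}\langle g,x-w\rangle+\varepsilon+\tfrac\nu4\|g\|^2 .$$
Integrate over $[0,t]$ and let $\nu\downarrow0$. ∎

**Remark 2.2.** Equality holds for $h(\xi)=\varepsilon\max\{0,-\log\xi\}$ with $x=g=0$ and $w=1$. Thus the worst-case value of $h((1-\theta)w+\theta x)-h(w)$, under the single constraint $\mathrm{Fz}_h(x,0)\le1$, is $-\log(1-\theta)$.

By the Tarski–Seidenberg theorem, a semidefinite program of fixed size whose data are semialgebraic in $\theta$ has a semialgebraic value. So this performance estimation problem, in the sense of [7], has no exact reformulation of that kind. In contrast with the criteria treated in [2], the Fitzpatrick gap is not Gram-representable, even with finitely many auxiliary points.

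### 2.3 The efficiency constant

Let $\sigma\in(0,1)$. The expression maximized in (2) behaves like $t/2$ near $0$ and tends to $-\infty$ at infinity. It therefore has a maximizer $t>0$, and $\delta=\delta(\sigma)$ is positive. From now on $t$ is such a maximizer, and $\theta=1-e^{-t}$.

**Lemma 2.3.** *(i) If $(x,g)$ is admissible at $y$ with step size $\lambda$, then for all $w\in\operatorname{dom}h$,*
$$h((1-\theta)w+\theta x)\le h(w)+\theta\langle g,y-w\rangle-\lambda\delta\|g\|^2. \tag{5}$$

*(ii) There is $s>0$ such that $q(s)=se^{-t}$ and $\delta=\theta s-t\,q(s)$.*

*Proof.* (i) Let $p=y-x$. By (3) and Young's inequality,
$$t\,\mathrm{Fz}_h(x,g)-\theta\langle g,p\rangle\le(t-\theta)\langle g,p\rangle-\tfrac{t(1-\sigma^2)}{2\lambda}\|p\|^2-\tfrac{t\lambda}2\|g\|^2\le-\lambda\delta\|g\|^2 .$$
Insert this in Lemma 2.1.

(ii) The expression in (2) is the minimum over $s$ of $(1-e^{-t})s-t\,q(s)$. This minimum is attained at $s=(t-\theta)/(t(1-\sigma^2))>0$. Its derivative with respect to $t$ is therefore $e^{-t}s-q(s)$, which vanishes at a maximizer. ∎

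Part (i) yields the method, and part (ii) the hard instance. The following comparison with the constant of ORI-PPA is proved in Appendix A.

**Proposition 2.4.** *For every $\sigma\in(0,1)$ we have $1/\delta(\sigma)>1+\sigma$. Moreover,*
$$\frac1{\delta(\sigma)}=1+\sigma+(1+o(1))e^{-1/\sigma}\quad(\sigma\to0),\qquad \frac1{\delta(\sigma)}\sim\frac{3\sqrt3}{2\sqrt{1-\sigma^2}}\quad(\sigma\to1).$$

For instance, $1/\delta$ is about $1.72$, $4.87$ and $17.4$ for $\sigma=0.5$, $0.9$ and $0.99$.

## 3 Failure of ORI-PPA

Scaling $h$ reduces a constant step size to $\lambda=1$. Let $\alpha_0=0$, $\alpha_{k+1}=\frac12\big(1+\sqrt{1+4\alpha_k^2}\big)$ and $\ell=1/(1+\sigma)$. Starting from $z_0=x_0$, ORI-PPA [2, Section 4.3] performs
$$y_k=x_k+\frac{z_k-x_k}{\alpha_{k+1}},\qquad z_{k+1}=z_k-2\ell\,\alpha_{k+1}g_{k+1},$$
where $(x_{k+1},g_{k+1})$ is the answer received at $y_k$.

**Theorem 3.1.** *For every $\sigma\in(0,1]$ there are a Lipschitz convex function $h$ on $\mathbb R^3$, having a minimizer, and a run of ORI-PPA with admissible answers, such that $\inf_{k\ge1}h_1(x_k)>h_\star$.*

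*Proof.* We build a cycle in the plane, identified with $\mathbb C$, and use the third variable to enter it.

*The function.* Set
$$\Delta=\tfrac\ell2e^{-2/\sigma},\qquad\varepsilon=\tfrac{\sigma\Delta}2,\qquad X=\tfrac{\ell-\Delta}2,\qquad Y=\tfrac{\ell+\Delta}2,\qquad x=X+iY .$$
Let $\beta(r)=\varepsilon\log(\ell/(2r))$ on $[\varepsilon,\ell/2]$. Extend it by $0$ to the right, and affinely with slope $-1$ to the left. Then $\beta$ is convex, nonnegative and nonincreasing. It satisfies $\beta(\Delta)=\Delta$, and $-r\beta'\le\varepsilon$ for every $\beta'\in\partial\beta(r)$. For $w=w_1+iw_2$, define
$$\varphi_0(w)=w_1-X+\beta(Y-w_2),\qquad\varphi_j(w)=\varphi_0(i^{-j}w),\qquad f=\max\{\varepsilon,\varphi_0,\varphi_1,\varphi_2,\varphi_3\}.$$
The function $f$ is convex, Lipschitz and invariant under multiplication by $i$. We have $f(0)=\varepsilon=\min f$, and
$$\varphi_1(x)=\Delta,\qquad\varphi_2(x)=-2X,\qquad\varphi_3(x)=\Delta-\ell .$$
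In particular, $x$ is not a minimizer.

*The gap.* We claim that $\mathrm{Fz}_f(x,g)\le\varepsilon$ for $g=1$. It suffices to bound $Q=\langle v-g,x-w\rangle$ when $v$ is a subgradient of one piece that is active at $w$.

- If the constant piece is active, then $Q=w_1-X\le\varphi_0(w)\le\varepsilon$.
- If $\varphi_0$ is active, then $Q=-r\beta'\le\varepsilon$, with $r=Y-w_2$.
- If $\varphi_j$ is active for some $j\ge1$, then convexity and $\varphi_j(w)\ge\varphi_0(w)$ give
$$Q\le\varphi_j(x)-\varphi_j(w)+w_1-X\le\varphi_j(x)-\beta(Y-w_2).$$

The last bound is nonpositive for $j=2,3$, and for $j=1$ when $w_2\ge X$. There remains the case $j=1$ with $w_2<X$. Here $\varphi_1(w)=w_2-X+\beta(Y+w_1)\ge\varepsilon$ forces $\beta(Y+w_1)>0$, hence $w_1<0$. The first of the two bounds then gives $Q\le\Delta-X<0$. This proves the claim.

*The cycle.* Start from $x_0=0$, and answer $(x_k,g_k)=(i^kx,i^k)$ for all $k\ge1$. By symmetry, each of these pairs has gap at most $\varepsilon$. Since $\alpha_j-\alpha_{j-1}\to1/2$, summation by parts gives
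$$(1-i)\sum_{j=1}^k\alpha_ji^j=\sum_{j=1}^k(\alpha_j-\alpha_{j-1})i^j-\alpha_ki^{k+1}=-\alpha_ki^{k+1}+o(k).$$
Thus $z_k/\alpha_{k+1}=\ell(1+i)i^{k+1}+o(1)$, and
$$y_k-x_{k+1}=(1+i)(\ell-x)\,i^{k+1}+o(1)=(\ell+\Delta)g_{k+1}+o(1).$$
The right-hand side of (3) therefore tends to
$$q(\ell+\Delta)=\sigma\Delta-\tfrac{1-\sigma^2}2\Delta^2>\varepsilon,$$
where we used $\Delta<\sigma$. So all answers are admissible, except possibly the first $K$.

*Entering the cycle.* Let $h(w,\xi)=f(w)+M|\xi|$, and use exact proximal steps in $\xi$. The method acts coordinatewise, so the planar sequence is unchanged. Both sides of (3) are additive over coordinates, and the new coordinate always contributes a nonnegative slack.

If its initial value is large enough, this slack equals $\sigma^2M^2/2$ during the first $K$ steps. For large $M$, all answers are then admissible. Finally, $h_1(x_k)-h_\star$ is at least the corresponding gap of the Moreau envelope of $f$ at $x$, which is positive. ∎

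## 4 An optimized algorithm for the enlargement criterion

The analysis of ORI-PPA moves all the way to the returned point, which corresponds to $t=\infty$ in Lemma 2.1. The method below moves only a fraction $\theta$ of the way. It has one integer parameter $m\in[0,N)$, the number of final iterations during which the weights are frozen.

> **Averaged relatively inexact proximal point algorithm**
>
> Input: $x_0$, $\lambda>0$, $\sigma\in(0,1)$, integers $N>m\ge0$.
>
> Initialization: $z_0=\bar x_0=x_0$, $B_0=0$, and $A_k=\frac{\lambda\delta}2\min\{k,N-m\}^2$ for all $k$.
>
> For $k=0,\dots,N-1$:
> $$\begin{aligned}
> a_{k+1}&=\theta(A_{k+1}-B_k),\qquad B_{k+1}=B_k+a_{k+1},\\
> y_k&=z_k+\tfrac{B_k}{A_{k+1}}(\bar x_k-z_k),\\
> &\text{obtain }(x_{k+1},g_{k+1})\text{ admissible at }y_k\text{ with step size }\lambda,\\
> z_{k+1}&=z_k-a_{k+1}g_{k+1},\\
> \bar x_{k+1}&=\bar x_k+\tfrac{\theta A_{k+1}}{B_{k+1}}(x_{k+1}-\bar x_k).
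> \end{aligned}$$
> Output: $\hat x_N=z_N+\frac{B_N}{A_N}(\bar x_N-z_N)$.

**Theorem 4.1.** *In every dimension, the output satisfies*
$$h_\lambda(\hat x_N)-h_\star\le\max\Big\{1,\ \frac{2\delta e^{-2t(m+1)}}{\theta^2}\Big\}\,\frac{\|x_0-x_\star\|^2}{\lambda\delta\,(N-m)^2}.$$

Let $m_\sigma$ be the least $m\ge0$ for which the maximum equals $1$. It does not depend on $N$. For example, it is $0$ for $\sigma=0.5$ and $\sigma=0.9$, and $4$ for $\sigma=0.99$. With $m=0$ the iterates do not depend on $N$, and the rate is $O(1/N^2)$ for every $\sigma<1$.

*Proof.* Let $n=N-m$ and $a_0=0$. The definitions give
$$A_k-B_k=\tfrac{1-\theta}\theta a_k,\qquad a_{k+1}=(1-\theta)a_k+\theta(A_{k+1}-A_k).$$
By induction, $0\le a_k\le\lambda\delta k$ for $k\le n$. For $k>n$ we have $a_k=e^{-t(k-n)}a_n$. Consequently,
$$a_k^2\le2\lambda\delta A_k\quad\text{for all }k,\qquad a_N^2\le2\lambda\delta e^{-2tm}A_N. \tag{6}$$

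We evaluate the objective at points that the method does not know. Put $w_0=x_\star$ and
$$w_k=x_\star+\tfrac{B_k}{A_k}(\bar x_k-x_\star)\quad(k\ge1),\qquad w'_k=x_\star+\tfrac{B_k}{A_{k+1}}(\bar x_k-x_\star)\quad(k\ge0).$$
The point $w_k'$ is the convex combination of $w_k$ and $x_\star$ with weight $A_k/A_{k+1}$ on $w_k$. Hence
$$A_{k+1}(h(w_k')-h_\star)\le A_k(h(w_k)-h_\star).$$
Using $B_{k+1}=(1-\theta)B_k+\theta A_{k+1}$, we also have
$$(1-\theta)w_k'+\theta x_{k+1}=w_{k+1},\qquad\theta A_{k+1}(y_k-w_k')=a_{k+1}(z_k-x_\star).$$
Apply (5) at $w_k'$, with weight $A_{k+1}$. By induction all these points lie in $\operatorname{dom}h$, and
$$A_{k+1}(h(w_{k+1})-h_\star)\le A_k(h(w_k)-h_\star)+a_{k+1}\langle g_{k+1},z_k-x_\star\rangle-\lambda\delta A_{k+1}\|g_{k+1}\|^2 .$$
By (6), the last two terms sum to at most $\frac12\|z_k-x_\star\|^2-\frac12\|z_{k+1}-x_\star\|^2$. Summing over $k$ gives
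$$A_N(h(w_N)-h_\star)+\tfrac12\|z_N-x_\star\|^2\le\tfrac12\|x_0-x_\star\|^2. \tag{7}$$

Finally, $\hat x_N-w_N=\eta(z_N-x_\star)$ with $\eta=e^{-t}a_N/(\theta A_N)$. Therefore
$$h_\lambda(\hat x_N)-h_\star\le h(w_N)-h_\star+\tfrac{\eta^2}{2\lambda}\|z_N-x_\star\|^2\le\max\Big\{1,\frac{A_N\eta^2}\lambda\Big\}\frac{\|x_0-x_\star\|^2}{2A_N}.$$
By (6), $A_N\eta^2/\lambda\le2\delta e^{-2t(m+1)}/\theta^2$, which concludes the proof. ∎

**Remark 4.2.** If $h$ is $M$-Lipschitz, then (7) gives $h(\hat x_N)-h_\star\le R^2/(2A_N)+M\eta R$. With $m=\lceil2t^{-1}\log N\rceil$ we have $\eta=O(N^{-3})$. So the same leading constant holds for $h$ itself.

## 5 Lower complexity bounds

### 5.1 Reduction to a chain

Let $V_k\subset\mathbb R^{N+1}$ be the span of the first $k$ coordinate vectors, with $V_0=\{0\}$. Call $h$ a *chain* if, for every $k\in\{1,\dots,N\}$, every $y\in V_{k-1}$ and every step size $\mu\in(0,1]$, some pair in $V_k\times V_k$ is admissible at $y$. The following is the usual resisting oracle argument [16].

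**Lemma 5.1.** *If $h$ is a chain with a minimizer $x_\star\ne0$, then*
$$\mathcal R_N(\sigma)\ge\frac{R^2}\lambda\cdot\frac{\inf_{V_N}h_1-h_\star}{\|x_\star\|^2}.$$

*Proof.* Translation and the scalings $h\mapsto h/\lambda$ and $h\mapsto\rho^2h(\cdot/\rho)$ reduce the claim to $x_0=0$, $\lambda=1$ and $R=\|x_\star\|$. We run the method on $h(U^\top\cdot)$, where $U$ has $N+1$ orthonormal columns that are chosen during the run.

After the $k$-th query $y$, choose column $k$ orthogonal to the earlier columns and to all queries so far. Then $U^\top y$ is already determined and lies in $V_{k-1}$. Take an admissible pair $(x,g)\in V_k\times V_k$ at $U^\top y$, and answer
$$\big(y+U(x-U^\top y),\ Ug\big).$$
This uses only the first $k$ columns, and it preserves every term of (3).

Choose the last column orthogonal to the earlier columns, the queries and the output. This is possible because $d\ge2N+2$. Then $U^\top\hat x\in V_N$, and the envelope of $h(U^\top\cdot)$ at $\hat x$ equals $h_1(U^\top\hat x)$. ∎

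### 5.2 Tolerances below one

Take $s$ from Lemma 2.3, and set $\varepsilon=q(s)=se^{-t}$ and $b=s-\varepsilon$. Define the convex function
$$\phi(r)=\begin{cases}0,&r\le0,\\ r-\varepsilon\log(1+r/\varepsilon),&0\le r\le b,\\ \delta+r-b,&r\ge b.\end{cases}$$
It is continuous at $b$, because $b-t\varepsilon=\delta$, and its subgradients lie in $[0,1]$. For all $r$, all $\alpha\in\partial\phi(r)$ and all $\mu\in(0,1]$,
$$(1-\alpha)(r-b+\mu s)\le\mu\varepsilon. \tag{8}$$
Indeed, $\alpha=1$ if $r>b$. If $r\le b$, then $r-b+\mu s\le\mu(r+\varepsilon)$ and $(1-\alpha)(r+\varepsilon)\le\varepsilon$.

Given positive numbers $\gamma_1,\dots,\gamma_{N+1}$ and $c_{N+1}$, put $c_k=c_{k+1}+\delta\gamma_k$. For $w\in\mathbb R^{N+1}$, define
$$\begin{aligned}H_{N+1}(w)&=\max\{0,\ c_{N+1}+\sqrt{\gamma_{N+1}}\,w_{N+1}\},\\
H_k(w)&=H_{k+1}(w)+\gamma_k\,\phi\Big(b+\frac{c_{k+1}+\sqrt{\gamma_k}\,w_k-H_{k+1}(w)}{\gamma_k}\Big),\qquad k=N,\dots,1.\end{aligned}$$
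Each $H_k$ is a convex function of $(w_k,H_{k+1})$, nondecreasing in both arguments and $1$-Lipschitz in the second. Hence $H_k$ is convex. It depends only on $w_k,\dots,w_{N+1}$, and it satisfies $H_k\ge H_{k+1}$ and $H_k(0)=c_k$.

**Lemma 5.2.** *The function $h=H_1$ is a chain.*

*Proof.* Fix $k$, $y\in V_{k-1}$ and $\mu\in(0,1]$. Write $\gamma=\gamma_k$ and $G=\sqrt\gamma$. We have $h(w)=K(w_{<k},H_k(w))$, where $K$ is convex, nondecreasing in each argument and $1$-Lipschitz in the last one.

*The answer.* Let $(\xi,\tau)$ minimize
$$K(\xi,\tau)+\frac{\|\xi-y_{<k}\|^2}{2\mu s}+\frac{(\tau-c_k)^2}{2\mu b\gamma}.$$
Then there is $(p,\omega)\in\partial K(\xi,\tau)$ with
$$\xi=y_{<k}-\mu sp,\qquad\tau=c_k-\mu b\gamma\omega,\qquad\omega\in[0,1].$$
Set $g=(p,\omega G,0,\dots,0)$ and $x=y-\mu sg$. Both lie in $V_k$. Since $\|g\|^2\ge\gamma\omega^2$, it suffices by (4) to prove that
$$\mathrm{Fz}_h(x,g)\le\mu\varepsilon\gamma\omega^2. \tag{9}$$

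*Reduction to one variable.* Let $v\in\partial h(w)$. By the chain rule, $v=(p',\omega'v')$, where $(p',\omega')\in\partial K(w_{<k},H_k(w))$, $\omega'\in[0,1]$ and $v'\in\partial H_k(w)$. Here subgradients of $H_k$ are regarded as vectors in the variables $w_k,\dots,w_{N+1}$. Similarly, $v'=(\alpha G,(1-\alpha)v'')$, where $v''\in\partial H_{k+1}(w)$, $\alpha\in\partial\phi(r)$ and
$$r=b+\big(c_{k+1}+Gw_k-H_{k+1}(w)\big)/\gamma .$$
Monotonicity of $\partial K$ gives
$$\langle p'-p,\xi-w_{<k}\rangle\le(\omega'-\omega)(H_k(w)-\tau).$$
It follows that
$$\langle v-g,x-w\rangle\le\omega'D+(\omega-\omega')E, \tag{10}$$
where
$$D=\langle v',(x-w)_{\ge k}\rangle-G(x_k-w_k),\qquad E=\tau-H_k(w)-G(x_k-w_k).$$

Let $\psi=\phi(r)-\phi(b)-(r-b)$. It is nonnegative because $1\in\partial\phi(b)$. We have $H_k(w)=c_k+Gw_k+\gamma\psi$ and $Gx_k=-\mu s\gamma\omega$. Moreover, $\langle v'',-w_{>k}\rangle\le c_{k+1}-H_{k+1}(w)$ by convexity. Hence
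$$E=\gamma(\mu\varepsilon\omega-\psi),\qquad D\le\gamma(1-\alpha)(r-b+\mu s\omega).$$

*The two extreme cases.* The right-hand side of (10) is affine in $\omega'\in[0,1]$. At $\omega'=0$ it equals $\omega E\le\mu\varepsilon\gamma\omega^2$. At $\omega'=1$ it is at most $\gamma$ times
$$(1-\omega)\big[\psi+(1-\alpha)(r-b)\big]+\omega\big[(1-\alpha)(r-b+\mu s)\big]-(1-\omega)\mu\varepsilon\omega .$$
The first bracket equals $\phi(r)+\alpha(b-r)-\phi(b)$, so it is nonpositive. The second is at most $\mu\varepsilon$ by (8). The whole expression is therefore at most $\mu\varepsilon\omega^2$, which proves (9). ∎

**Theorem 5.3.** *Let $\sigma\in(0,1)$, $k_0=b/\delta$ and $n=N+1+k_0+3k_0\log(1+N/k_0)$. For every $N>m_\sigma$,*
$$\frac{(1-\frac1{2n})R^2}{\lambda(\delta n^2+n)}\ \le\ \mathcal R_N(\sigma)\ \le\ \frac{R^2}{\lambda\delta(N-m_\sigma)^2}.$$
*In particular, for fixed $\sigma$,*
$$\mathcal R_N(\sigma)=\frac{R^2}{\lambda\,\delta(\sigma)N^2}\Big(1+O\Big(\frac{\log N}N\Big)\Big).$$

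*Proof.* The upper bound is Theorem 4.1. For the lower bound, take
$$c_k=\frac1{k+k_0}\quad(k\le N+1),\qquad\gamma_k=\frac{c_kc_{k+1}}\delta\quad(k\le N),\qquad\gamma_{N+1}=\frac{c_{N+1}}n .$$
These numbers satisfy $c_k=c_{k+1}+\delta\gamma_k$. The nonnegative function $h=H_1$ vanishes at the point $x_\star$ with coordinates
$$x_{\star,k}=-\frac{c_{k+1}+b\gamma_k}{\sqrt{\gamma_k}}\quad(k\le N),\qquad x_{\star,N+1}=-\frac{c_{N+1}}{\sqrt{\gamma_{N+1}}}.$$
For $k\le N$ we have $k_0c_k\le1$, so
$$x_{\star,k}^2\le\delta(1+k_0c_k)^2\le\delta(1+3k_0c_k).$$
Since $\sum_{k\le N}c_k\le\log(1+N/k_0)$ and $nc_{N+1}\ge1$, we obtain
$$\|x_\star\|^2\le\delta n+nc_{N+1}\le c_{N+1}(\delta n^2+n).$$
On the other hand, $h(w)\ge c_{N+1}+\sqrt{\gamma_{N+1}}\,w_{N+1}$. Hence, on $V_N$,
$$h_1\ge c_{N+1}-\tfrac12\gamma_{N+1}=c_{N+1}\big(1-\tfrac1{2n}\big).$$
Lemmas 5.1 and 5.2 conclude the proof. ∎

By Proposition 2.4, no deterministic method retains the guarantee of ORI-PPA under the original test, however small $\sigma>0$ is.

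### 5.3 The limiting tolerance

With the Fenchel gap, $\sigma=1$ still gives the rate $2R^2/(\lambda N^2)$ [15, 2]. With the Fitzpatrick gap, the oracle can return useless answers indefinitely.

**Theorem 5.4.** *For every $N$, we have $\mathcal R_N(1)=R^2/(2\lambda)$.*

*Proof.* Outputting $x_0$ achieves this value. For the converse, fix $\epsilon>0$ and $0<\alpha<1/N$, and set
$$x_\star=(-\epsilon,\dots,-\epsilon,1),\qquad\kappa=\frac\alpha{\epsilon(1-N\alpha)},\qquad\Pi=\Big\{w:\ w_{N+1}-1=\kappa\sum_{j\le N}(w_j+\epsilon)\Big\}.$$
Let $h(w)=\frac\alpha2\|w-x_\star\|^2$ on the hyperplane $\Pi$, and $h=+\infty$ elsewhere.

At any $y\in V_{k-1}$, answer $g=\epsilon e_k$ and $x=-g/\alpha$, where $e_k$ is the $k$-th coordinate vector. The choice of $\kappa$ ensures that $x\in\Pi$. Let $v\in\partial h(w)$ and $u=w-x_\star$. Then $v-\alpha u$ is normal to $\Pi$, so
$$\langle v-g,x-w\rangle+\langle g,x\rangle=-\alpha\langle u,x_\star\rangle-\alpha\|u\|^2+\langle g,x_\star\rangle\le\tfrac\alpha4\|x_\star\|^2-\epsilon^2 .$$
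For small $\alpha$, this is at most $-\frac12\|g\|^2$. Since $\langle g,y\rangle=0$ and $\sigma=1$, condition (3) holds for every step size at most $1$. Thus $h$ is a chain.

For $y\in V_N$, we have
$$h_1(y)\ge\min_{\xi\in\mathbb R^N}\Big\{\tfrac\alpha2\|\xi\|^2+\tfrac12\Big(1+\kappa\sum_j\xi_j\Big)^2\Big\}=\frac1{2(1+N\kappa^2/\alpha)}.$$
This tends to $1/2$ as $\alpha\to0$, while $\|x_\star\|^2=1+N\epsilon^2$. Apply Lemma 5.1, let $\alpha\to0$, and then let $\epsilon\to0$. ∎

## 6 Conclusion

The two classical versions of the relative error test have different oracle complexities for every positive tolerance. The difference is exponentially small for accurate steps, yet the same effect is enough to make ORI-PPA cycle. One averaging step restores acceleration with the best possible leading constant for all $\sigma<1$. At $\sigma=1$, no deterministic method makes progress in the worst case.

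For $\sigma<1$ our bounds match only asymptotically, and the exact value of $\mathcal R_N(\sigma)$ at finite $N$ remains open. So do the optimal linear rate for strongly convex objectives, and lower bounds for randomized methods.

## Appendix A. Proof of Proposition 2.4

In this appendix $t>0$ is a free variable, $\theta=1-e^{-t}$, and $\delta_t$ is the expression maximized in (2). Direct expansion gives
$$\frac1{1+\sigma}-\delta_t=\frac{(1-\sigma t)^2+(t-\theta)^2-(t-1)^2}{2t(1-\sigma^2)}. \tag{11}$$
For $t\ge1$, the numerator is positive because $t-\theta>t-1\ge0$. For $t<1$, it is positive because $(1-\sigma t)^2\ge(1-t)^2$ and $t>\theta$. Since the maximum in (2) is attained, $\delta<1/(1+\sigma)$.

*Small tolerances.* At $t=1/\sigma$, expression (11) equals $(1+o(1))e^{-1/\sigma}$. Values $t<1$ are then not optimal, since they give $\delta_t\le1/2$. For $t\ge1$, expression (11) is at least
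$$\frac{(1-\sigma t)^2}{2t}+\Big(1-\frac1t\Big)e^{-t}.$$
If $|t-1/\sigma|\ge\sigma$, the first term is at least a constant times $\sigma^5$, which is much larger than $e^{-1/\sigma}$. Otherwise, the second term is $(1+o(1))e^{-1/\sigma}$. Hence $1/(1+\sigma)-\delta\sim e^{-1/\sigma}$, which gives the first expansion.

*Tolerances near one.* Let $\rho=\sqrt{1-\sigma^2}$. The inequality $\delta_t\ge0$ means $1-\theta/t\le\rho$, which forces $t=O(\rho)$. Substituting $t=\rho\tau$ gives
$$\delta_t/\rho\to\tau/2-\tau^3/8,$$
uniformly for bounded $\tau$. The limit has maximum $2/(3\sqrt3)$, attained at $\tau=2/\sqrt3$. This gives the second expansion. ∎
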